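\documentclass[11pt,a4paper]{article}

\title{\bf Sharp criteria for correlation inequalities under product measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\usepackage{amssymb,amsmath,amsfonts,amsthm}

\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\C{\mathcal{C}}
\def\D{\mathcal{E}}
\def\d{\textup{d}}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\dist{\operatorname{dist}}
\def\ra{\rightarrow}
\def\<{\langle}
\def\>{\rangle}
\def\fin{\hfill$\square$}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\maketitle

\begin{abstract}
Let $\rho$ be an even, continuous and positive probability density on
$\R$, and condition $\rho^{\otimes d}$ on a symmetric convex set. We
give an exact one-dimensional formula for the supremum, over all $d$
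and all such sets, of the variance of a unit linear functional. This
characterizes the densities for which conditioning never increases the
covariance. For $\rho$ of finite variance, we also show that the
gradient form of the Gaussian correlation inequality, weighted by the
Stein kernel of $\rho$, holds in every dimension if and only if this
kernel is nondecreasing on $\R_+$. As an application, Harg\'e's
inequality between a symmetric convex set and a convex function holds
for products of such densities which have a finite first moment and
are log-convex as functions of $x^2$.
\end{abstract}

\section{Introduction}

A probability measure $\mu$ on $\R^d$ satisfies the correlation
inequality if
  \begin{equation}\label{correl}
  \mu(A\cap B)\geq \mu(A)\,\mu(B)
  \end{equation}
for all symmetric convex sets $A$ and $B$. For the standard Gaussian
measure $\gamma_d$ this is due to Pitt \cite{Pitt} when $d=2$, and to
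Royen \cite{Royen} in general (see also \cite{LM}). Royen's theorem has
since been extended to centered sets \cite{NT} and strengthened
\cite{MNT}. Non-Gaussian measures satisfying \eqref{correl} were
studied in \cite{LP}, and radial measures in the plane in \cite{FMP}.

For product measures, one has results which restrict the sets and
results which restrict the factors. Lim and Luo \cite{LL} allow
arbitrary even, continuous and positive densities, but $B$ is an
ellipsoid with the coordinate axes as principal axes (or a similar
unconditional set), and $A$ is stable under coordinate projections.
Eskenazis, Nayar and Tkocz \cite[Theorem 16]{ENT} allow all symmetric
convex sets, but each density $\rho$ must be a Gaussian mixture, that
is, $s\mapsto\rho(\sqrt s)$ must be completely monotone. Some condition
is needed. Indeed, \eqref{correl} implies
  \begin{equation}\label{correl.1}
  \mu(fg)\geq\mu(f)\,\mu(g)
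  \end{equation}
for even functions $f,g$ with convex superlevel sets, subject to
integrability; here $\mu(f)=\int f\,\d\mu$. With $f={\bf 1}_A$ and
$g=-\<\theta,\cdot\>^2$, this says that conditioning on $A$ does not
increase the covariance. Barthe and Klartag \cite[Section 3]{BK}
observed that for the uniform measure on the cube a variance can be
multiplied by almost $d$, and that this is the worst case among even
log-concave products.

In this note we determine exactly which densities satisfy the quadratic
case of \eqref{correl.1} in all dimensions, and which satisfy its
gradient form. Throughout, a \emph{density} is an even, continuous and
strictly positive probability density on $\R$, as in \cite{LL}. If the
density $\rho$ is nonincreasing on $\R_+$, put
  \begin{equation}\label{kappa}
  \kappa(\rho)=\operatorname*{ess\,sup}_{t>0}\,
  \frac1{\int_0^t\rho(x)\,\d x}
  \bigg(\int_0^t x^2\rho(x)\,\d x+\frac{t^2\rho(t)^2}{|\rho'(t)|}\bigg),
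  \end{equation}
with $1/0=\infty$. Otherwise put $\kappa(\rho)=\infty$.

\begin{theorem}\label{thm.1}
Let $\rho$ be a density, and let $\mu^d$ be the measure with density
$\rho^{\otimes d}$ on $\R^d$. Then
  $$\sup_{d\geq1}\ \sup_A\ \sup_{|\theta|=1}\
  \frac1{\mu^d(A)}\int_A\<\theta,x\>^2\,\d\mu^d(x)=\kappa(\rho),$$
where $A$ runs over the symmetric convex subsets of $\R^d$ of positive
measure. In particular, suppose that $\rho$ has finite variance
$\sigma^2$. Then conditioning on a symmetric convex set never increases
the covariance matrix, in any dimension, if and only if $\rho$ is
nonincreasing on $\R_+$ and
  $$t^2\rho(t)^2\leq|\rho'(t)|\int_0^t(\sigma^2-x^2)\rho(x)\,\d x
  \quad\mbox{for a.e. }t>0.$$
\end{theorem}

No convexity of $V=-\log\rho$ is assumed. If $V''\geq c>0$, then
$\kappa(\rho)\leq1/c$, which is the bound of Brascamp and Lieb
\cite{BL}. If $V$ is only convex, then a dimension-free bound exists
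precisely when $\liminf_{t\downarrow0}V'(t)/t>0$; see Remark
\ref{rem.2}. The proof, given in Section 2, is elementary.

We turn to the gradient form. Pitt derived \eqref{correl} in the plane
from the inequality $\int\<\nabla f,\nabla g\>\,\d\gamma_2\geq0$. Its
validity in all dimensions, for even log-concave $f$ and $g$, amounts
to the monotonicity along the Ornstein--Uhlenbeck semigroup established
by Royen. For a density $\rho$ of finite variance, the counterpart of
the Ornstein--Uhlenbeck operator is the $\rho$-symmetric operator
$\tau(x)\partial^2-x\partial$, where
  $$\tau(x)=\frac1{\rho(x)}\int_{|x|}^\infty y\rho(y)\,\d y$$
is the Stein kernel. For the standard Gaussian density, $\tau\equiv1$.

\begin{theorem}\label{thm.2}
Let $\rho$ be a density of finite variance. The following are
equivalent.
\begin{itemize}
\item[\rm(i)] The kernel $\tau$ is nondecreasing on $\R_+$.
\item[\rm(ii)] For every $d$, and all smooth, even, log-concave
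functions $f,g$ on $\R^d$ with bounded gradients,
  \begin{equation}\label{pitt}
  \sum_{j=1}^d\int_{\R^d}\tau(x_j)\,\partial_jf\,\partial_jg\,\d\mu^d\geq0.
  \end{equation}
\item[\rm(iii)] The assertion in {\rm(ii)} holds for $d=2$.
\end{itemize}
\end{theorem}

This is proved in Section 3. We borrow from Royen the passage from
one-component to three-component vectors. After this passage, only two
derivatives of each weight enter the formula. Log-convexity can
therefore do the work which complete monotonicity does in \cite{ENT}.

Harg\'e \cite{Harge} proved \eqref{correl.1} for $\gamma_d$ when $f$ is
even and log-concave and $g$ is concave. For Gaussian mixtures the same
statement follows from \cite{ENT}. In Section 4 we use the gradient
inequality to reach a much larger class.

\begin{theorem}\label{thm.3}
Let $\mu$ be the product of densities $\rho_1,\dots,\rho_d$ with finite
first moments. Assume that each function
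  $$S_j(s)=\int_\R\rho_j\big(\sqrt{s+y^2}\big)\,\d y$$
is log-convex on $(0,\infty)$; this holds whenever
$s\mapsto\rho_j(\sqrt s)$ is log-convex. Then for every symmetric
convex set $A$ and every convex function $u:\R^d\ra\R$,
  $$\int_Au\,\d\mu\leq\mu(A)\int_{\R^d}u\,\d\mu.$$
\end{theorem}

An example is Huber's density, proportional to $e^{-V}$ with
$V(x)=x^2/2$ for $|x|\leq1$ and $V(x)=|x|-1/2$ otherwise. It is not
analytic on $(0,\infty)$, so it is not a Gaussian mixture.

We do not prove \eqref{correl} itself for these measures. It can fail
under the conditions of Theorem \ref{thm.2} (Remark \ref{rem.3}), and
we leave open whether it holds under those of Theorem \ref{thm.3}. In
the last section we obtain a form of \eqref{correl.1} for Gaussian
functions $g$, with the optimal constant, whenever
$\kappa(\rho)<\infty$. We also deduce a variance bound for random
surfaces.

\section{Proof of Theorem \ref{thm.1}}

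The upper bound will be proved for products of different densities. We
work with the class
  $$\C_d=\{f\in C_c^\infty(\R^d,\R_+):f\mbox{ is even and log-concave}\}.$$
Recall Pr\'ekopa's theorem \cite{Prekopa}: marginals of log-concave
functions are log-concave. Fix $\chi\in\C_d$ with integral one, and let
$\chi_\varepsilon=\varepsilon^{-d}\chi(\cdot/\varepsilon)$. If $A$ is
bounded, symmetric and convex, then ${\bf 1}_A*\chi_\varepsilon$
belongs to $\C_d$ and tends to ${\bf 1}_A$ almost everywhere. The next
lemma goes back to Anderson \cite{Anderson} and Kanter \cite{Kanter}.

\begin{lemma}\label{lem.2}
Let $f\in\C_d$.
\begin{itemize}
\item[\rm(i)] For every box $Q=\prod_j[-t_j,t_j]$, the matrix
$\int_Q\nabla^2f\,\d x$ is negative semidefinite.
\item[\rm(ii)] Let $h_i\geq0$, $i\neq j$, be integrable, even and
nonincreasing on $\R_+$. Then
$F(x_j)=\int f(x)\prod_{i\neq j}h_i(x_i)\,\d x_i$ is even and
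nonincreasing on $\R_+$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) The smooth function
$y\mapsto\int_Qf(x+y)\,\d x$ is even and log-concave. It is therefore
maximal at $y=0$.

(ii) Each $h_i$ is a mixture of indicators of symmetric intervals. When
all the $h_i$ are such indicators, $F$ is even and log-concave. \fin

\begin{theorem}\label{thm.2.2}
Let $\mu$ be the product of densities $\rho_1,\dots,\rho_d$ with
$\kappa_j=\kappa(\rho_j)<\infty$. For every even log-concave
$f:\R^d\ra\R_+$ and every $\theta\in\R^d$,
  $$\int_{\R^d}\<\theta,x\>^2f(x)\,\d\mu(x)\leq
  \mu(f)\sum_{j=1}^d\kappa_j\theta_j^2.$$
\end{theorem}

\noindent{\bf Proof.} It suffices to consider $f\in\C_d$. Approximation
then gives the indicators of bounded symmetric convex sets, monotone
convergence removes the boundedness, and integration over level sets
gives the general case.

Let $\nu_j=-\d\rho_j$. This is a finite positive measure on
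$(0,\infty)$, and
  \begin{equation}\label{2.1}
  \rho_j(x)=\int{\bf 1}_{\{|x|\leq t\}}\,\d\nu_j(t).
  \end{equation}
Put $N_j(t)=\int_0^t(\kappa_j-x^2)\rho_j(x)\,\d x$. By \eqref{kappa},
  \begin{equation}\label{2.2}
  \rho_j'(t)<0\quad\mbox{and}\quad
  \frac{t^2\rho_j(t)^2}{|\rho_j'(t)|}\leq N_j(t)
  \end{equation}
outside a Borel set of Lebesgue measure zero. Enlarge this null set so
that it carries the singular part of $\nu_j$. Define $h_j=0$ on it, and
$h_j(t)=t\rho_j(t)/|\rho_j'(t)|$ elsewhere. Then
  \begin{equation}\label{2.3}
  h_j\,\d\nu_j=t\rho_j(t)\,\d t,\qquad
  h_j^2\,\d\nu_j\leq N_j(t)\,\d t.
  \end{equation}

We apply Lemma \ref{lem.2}(i) to $Q_t=\prod_j[-t_j,t_j]$, in a
direction which depends on the box:
  \begin{equation}\label{2.4}
  \sum_{i,j}\theta_i\theta_j\,h_i(t_i)h_j(t_j)
  \int_{Q_t}\partial_i\partial_jf\,\d x\leq0.
  \end{equation}
The integral in \eqref{2.4} is bounded in $t$, and it vanishes when
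$t_i$ or $t_j$ is large. By \eqref{2.3}, each term is thus integrable
with respect to $\nu_1\times\cdots\times\nu_d$.

For $\phi\in C_c^\infty(\R)$ we have
  $$\int h_i(t)\int_{-t}^t\phi'(x)\,\d x\,\d\nu_i(t)
  =\int_0^\infty[\phi(t)-\phi(-t)]\,t\rho_i(t)\,\d t
  =\int_\R x\phi(x)\rho_i(x)\,\d x.$$
Use this in the variables $x_i$ and $x_j$, and \eqref{2.1} in the
others. A term of \eqref{2.4} with $i\neq j$ then integrates to
$\theta_i\theta_j\int x_ix_jf\,\d\mu$.

For the term $i=j$, let
$F_j(x_j)=\int f(x)\prod_{i\neq j}\rho_i(x_i)\,\d x_i$. By Lemma
\ref{lem.2}(ii), $F_j$ is even and $F_j'\leq0$ on $\R_+$. The integral
of this term is $\theta_j^2$ times
  $$2\int F_j'\,h_j^2\,\d\nu_j\geq2\int_0^\infty F_j'(t)N_j(t)\,\d t
  =\int_{\R^d}(x_j^2-\kappa_j)f\,\d\mu.$$
Adding all the terms, we obtain
$\int\big(\<\theta,x\>^2-\sum_j\kappa_j\theta_j^2\big)f\,\d\mu\leq0$.
\fin

\medskip

For the lower bound, we build a Gaussian variable from many nearly
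extremal examples, and couple it weakly to one more coordinate.

\medskip

\noindent{\bf Proof of Theorem \ref{thm.1}.} Denote the supremum by
$C$. Theorem \ref{thm.2.2} gives $C\leq\kappa(\rho)$. For the reverse
inequality we may assume that $C<\infty$. Then $\rho$ has finite
variance, and integration over level sets gives
  \begin{equation}\label{2.5}
  \int\<\theta,x\>^2f\,\d\mu^d\leq C|\theta|^2\mu^d(f)
  \end{equation}
for all $d$, all $\theta$ and all even log-concave $f$.

Take a bounded symmetric convex set $A\subset\R^m$ of positive measure,
and a unit vector $\theta\in\R^m$. Let $X^1,X^2,\dots$ be independent,
each with the law $\mu^m$ conditioned on $A$. Put
  $$v=\E\<\theta,X^1\>^2,\qquad
  Z_n=n^{-1/2}\sum_{i=1}^n\<\theta,X^i\>.$$
Let $\xi$ have density $\rho$ and be independent of the $X^i$. Fix
$\varphi\in\C_1$ and $a,b\in\R$. On $\R^{nm+1}$ we apply \eqref{2.5} to
the function
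  $$\varphi\Big(x_0+an^{-1/2}\sum_{i=1}^n\<\theta,x^i\>\Big)
  \prod_{i=1}^n{\bf 1}_A(x^i)$$
and the vector $(b,n^{-1/2}\theta,\dots,n^{-1/2}\theta)$. This yields
  \begin{equation}\label{2.6}
  \E\big[\big((Z_n+b\xi)^2-C(1+b^2)\big)\varphi(\xi+aZ_n)\big]\leq0.
  \end{equation}
After averaging over $\xi$, the integrand is a continuous function of
$Z_n$ with at most quadratic growth. The fourth moments of $Z_n$ are
bounded. By the central limit theorem, \eqref{2.6} remains true when
$Z_n$ is replaced by a centered Gaussian variable of variance $v$.
Since $v$ can be taken arbitrarily close to $C$, it is also true for a
centered Gaussian variable $Z$ of variance $C$, independent of $\xi$.
Gaussian integration by parts turns it into
  $$\E\big[a^2C^2\varphi''(\xi+aZ)+2abC\,\xi\varphi'(\xi+aZ)
  +b^2(\xi^2-C)\varphi(\xi+aZ)\big]\leq0.$$
Take $a=s\alpha/C$ and $b=s\beta$, divide by $s^2$, and let $s\ra0$.
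We find that
  \begin{equation}\label{2.7}
  \alpha^2\,\E\varphi''(\xi)+2\alpha\beta\,\E[\xi\varphi'(\xi)]
  +\beta^2\,\E[(\xi^2-C)\varphi(\xi)]\leq0,\qquad\alpha,\beta\in\R.
  \end{equation}

Now choose $\varphi={\bf 1}_{[-t,t]}*\chi_\varepsilon$. For this
function,
  \begin{equation}\label{2.8}
  \E\varphi''(\xi)=2(\rho*\chi_\varepsilon)'(t),\qquad
  \E[\xi\varphi'(\xi)]=-2\big((x\rho)*\chi_\varepsilon\big)(t).
  \end{equation}
Integrate \eqref{2.7} over $t\in[t_1,t_2]\subset(0,\infty)$ and let
$\varepsilon\ra0$. With $N(t)=\int_0^t(C-x^2)\rho(x)\,\d x$, the result
is
  $$\alpha^2\big(\rho(t_1)-\rho(t_2)\big)
  +\int_{t_1}^{t_2}\big(2\alpha\beta\,t\rho(t)+\beta^2N(t)\big)\,\d t\geq0.$$
The case $\beta=0$ shows that $\rho$ is nonincreasing on $\R_+$. At
every $t>0$ where $\rho$ is differentiable, it follows that the
quadratic form
$\alpha^2|\rho'(t)|+2\alpha\beta\,t\rho(t)+\beta^2N(t)$ is nonnegative.
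Hence $t^2\rho(t)^2\leq|\rho'(t)|N(t)$, which means that
$\kappa(\rho)\leq C$.

The last assertion of the theorem is the condition
$\kappa(\rho)\leq\sigma^2$ written out. \fin

\begin{remark}\label{rem.2}
{\rm Letting $t\ra\infty$ in \eqref{kappa} shows that $\kappa(\rho)$ is
at least the variance. Suppose next that $\rho$ is nonincreasing on
$\R_+$ and $t\rho(t)\leq C|\rho'(t)|$ a.e. Then
  $$\int_0^tx^2\rho\,\d x\leq C\Big(\int_0^t\rho\,\d x-t\rho(t)\Big),
  \qquad \frac{t^2\rho(t)^2}{|\rho'(t)|}\leq Ct\rho(t),$$
so $\kappa(\rho)\leq C$. This applies with $C=1/c$ if $\rho=e^{-V}$ and
$V''\geq c>0$. In particular, $\kappa=1$ for the standard Gaussian
density.

Now let $V$ be convex. As $t\downarrow0$, the expression in
\eqref{kappa} equals $(1+o(1))\,t/V'(t)+o(1)$. It is bounded on
$[t_0,\infty)$ whenever $V'(t_0)>0$. Therefore $\kappa(\rho)<\infty$ if
and only if $\liminf_{t\downarrow0}V'(t)/t>0$.}
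\end{remark}

\section{Proof of Theorem \ref{thm.2}}

Given locally Lipschitz functions $R_1,\dots,R_d$ on $[0,\infty)$,
define
  $$\omega_j(x)=R_j(x_j^2)\prod_{i\neq j}\big(-R_i'(x_i^2)\big),\qquad
  \D(f,g)=\sum_{j=1}^d\int_{\R^d}\omega_j\,\partial_jf\,\partial_jg\,\d x.$$
The main result of this section is the following.

\begin{theorem}\label{thm.3.1}
Assume that each $R_j:[0,\infty)\ra(0,\infty)$ is Lipschitz,
nonincreasing and log-convex. Let $f\in\C_d$, and let $g:\R^d\ra\R$ be
smooth and even, with convex superlevel sets. Then $\D(f,g)\geq0$.
\end{theorem}

We need two lemmas. Fix vectors $u_1,\dots,u_m$ and $w_1,\dots,w_n$ in
$\R^d$. For $\lambda\in\R^d$, $a\in\R^m$ and $b\in\R^n$, put
  $$\Lambda=\diag(\lambda_j),\quad U=\sum_ka_ku_ku_k^T,\quad
  W=\sum_lb_lw_lw_l^T,\quad M=\Lambda+U+W.$$
Define the polynomial
  $$P(\lambda,a,b)=-\frac{\d}{\d t}\Big|_{t=1}\det T_t,\qquad
  T_t=\begin{pmatrix}\Lambda+U&tU\\ tW&\Lambda+W\end{pmatrix}.$$

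\begin{lemma}\label{lem.3.2}
The polynomial $P$ has degree at most two in each $\lambda_j$, and at
most one in each $a_k$ and each $b_l$. It is nonnegative when all the
variables are nonnegative. If moreover all $\lambda_j>0$, then
  \begin{equation}\label{3.1}
  P=2\det\Lambda\,\det M\,\tr(\Lambda^{-1}UM^{-1}W).
  \end{equation}
\end{lemma}

\noindent{\bf Proof.} In $T_t$, the variable $\lambda_j$ multiplies a
matrix of rank two, while $a_k$ and $b_l$ multiply matrices of rank at
most one. This gives the degrees.

Let all $\lambda_j>0$ and all $a_k,b_l\geq0$. Put
$U_0=\Lambda^{-1/2}U\Lambda^{-1/2}$ and
$W_0=\Lambda^{-1/2}W\Lambda^{-1/2}$. Taking a Schur complement, we get
  $$\det T_t=\det(\Lambda+U)\det(\Lambda+W)
  \det\big(I-t^2(I+W_0)^{-1}W_0\,(I+U_0)^{-1}U_0\big).$$
A product of two positive semidefinite contractions has its eigenvalues
in $[0,1]$. Hence $\det T_t$ is nonincreasing for $t\in[0,1]$, and
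$P\geq0$. By continuity, the $\lambda_j$ may also vanish.

Finally, the two block rows of $T_1$ add up to $(M\ \ M)$. From this
one checks that $\det T_1=\det\Lambda\det M$ and
  $$T_1^{-1}=\begin{pmatrix}\Lambda^{-1}&0\\0&\Lambda^{-1}\end{pmatrix}
  -\begin{pmatrix}\Lambda^{-1}UM^{-1}&\Lambda^{-1}UM^{-1}\\
  \Lambda^{-1}WM^{-1}&\Lambda^{-1}WM^{-1}\end{pmatrix}.$$
The formula $(\det T_t)'=\det T_t\,\tr(T_t^{-1}T_t')$ now gives
\eqref{3.1}, because $\Lambda^{-1}UM^{-1}W$ and $\Lambda^{-1}WM^{-1}U$
have the same trace. \fin

\medskip

Next we consider functions of the form
  \begin{equation}\label{3.2}
  f(x)=\prod_{k=1}^m\varphi_k\big(\<u_k,x\>^2\big),\qquad
  g(x)=\prod_{l=1}^n\psi_l\big(\<w_l,x\>^2\big).
  \end{equation}
Let $\Psi$ be the tensor product of all the functions $R_j$,
$\varphi_k$ and $\psi_l$. It is a function of $d+m+n$ variables, and
the differential operator $P(-\partial)$ acts on it. For
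$\xi=(\xi_1,\dots,\xi_d)\in(\R^3)^d$ and $v\in\R^d$, write
$\xi v=\sum_jv_j\xi_j\in\R^3$, and set
  $$q(\xi)=\big((|\xi_j|^2)_j,\ (|\xi u_k|^2)_k,\ (|\xi w_l|^2)_l\big).$$

\begin{lemma}\label{lem.3.3}
If all the functions $R_j,\varphi_k,\psi_l$ belong to
$C_c^\infty([0,\infty))$, then the functions \eqref{3.2} satisfy
  \begin{equation}\label{3.3}
  \D(f,g)=\pi^{-d}\int_{\R^{3d}}\big[P(-\partial)\Psi\big](q(\xi))\,\d\xi.
  \end{equation}
\end{lemma}

\noindent{\bf Proof.} First take instead $R_j(s)=e^{-\lambda_js}$,
$\varphi_k(s)=e^{-a_ks}$ and $\psi_l(s)=e^{-b_ls}$, with positive
exponents. By \eqref{3.1},
  \begin{align*}
  \D(f,g)&=4\det\Lambda\int_{\R^d}\<\Lambda^{-1}Ux,Wx\>\,e^{-\<Mx,x\>}\,\d x\\
  &=2\pi^{d/2}\det\Lambda\,(\det M)^{-1/2}\tr(\Lambda^{-1}UM^{-1}W)
  =\pi^{d/2}P\,(\det M)^{-3/2}.
  \end{align*}
On the other hand, $P(-\partial)\Psi=P(\lambda,a,b)\Psi$ and
$\int\Psi(q(\xi))\,\d\xi=\pi^{3d/2}(\det M)^{-3/2}$. So \eqref{3.3}
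holds for exponentials.

Both sides of \eqref{3.3} are linear in each of the $d+m+n$ functions.
They are also jointly continuous for the norm
  $$\|h\|=\sup_{s\geq0}e^s\big(|h(s)|+|h'(s)|+|h''(s)|\big).$$
Indeed, on bounded sets for this norm the integrands are
$O(|x|^2e^{-|x|^2})$ and $O(e^{-|\xi|^2})$, respectively. Let
$h\in C_c^\infty([0,\infty))$. The function $h(-\log z)/z$ extends
smoothly to $[0,1]$, so it is the limit in $C^2([0,1])$ of polynomials
$Q_i$. The sums of exponentials $e^{-s}Q_i(e^{-s})$ then converge to
$h$ in norm. This proves the lemma. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm.3.1}.} Let $\eta$ be a smooth
nonnegative function of integral one, supported in $[1,2]$. The
functions $\int R_j(s+\varepsilon z)\eta(z)\,\d z$ are smooth on
$[0,\infty)$ and nonincreasing. They are log-convex by H\"older's
inequality. As $\varepsilon\ra0$, they and their derivatives converge
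boundedly and almost everywhere to $R_j$ and $R_j'$. We may therefore
assume that the $R_j$ are smooth.

Call a function \emph{elementary} if it has the form of $f$ in
\eqref{3.2}, where the $u_k$ span $\R^d$ and the
$\varphi_k\in C_c^\infty([0,\infty))$ are nonnegative and
nonincreasing. Suppose first that $f$ and $g$ are elementary. Both
integrands in \eqref{3.3} vanish outside compact sets which depend only
on $f$. Cutting off the $R_j$ far from the origin changes neither side,
so \eqref{3.3} applies.

We claim that $P(-\partial)\Psi\geq0$ at every point. Its value is
obtained from $P$ by applying, in each variable $z$, a linear map
  $$z^i\longmapsto(-1)^ih^{(i)}(s),$$
where $h$ is the corresponding factor of $\Psi$ and $s\geq0$. By Lemma
\ref{lem.3.2}, it suffices to check that each map sends polynomials of
the relevant degree which are nonnegative on $\R_+$ to nonnegative
numbers. The variables can then be eliminated one at a time.

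If $h$ is $\varphi_k$ or $\psi_l$, the polynomial is $c_0+c_1z$ with
$c_0,c_1\geq0$. Its image is $c_0h-c_1h'\geq0$. If $h=R_j$, the
polynomial is $Q(z)=c_0+c_1z+c_2z^2$ with $c_2\geq0$. Its image is
  $$c_0h-c_1h'+c_2h''=h\,Q\Big(-\frac{h'}h\Big)
  +c_2\Big(h''-\frac{(h')^2}h\Big).$$
The first term is nonnegative because $h$ is nonincreasing, and the
second because $h$ is log-convex. This proves the claim. Hence
$\D(f,g)\geq0$ for elementary functions.

To finish, put $Lg=-\sum_j\partial_j(\omega_j\partial_jg)$, so that
$\D(f,g)=\int fLg\,\d x=\int gLf\,\d x$. A compact symmetric convex set
$A$ is a countable intersection of slabs $\{|\<u_k,x\>|\leq1\}$, and we
may assume that $u_1,\dots,u_d$ span $\R^d$. Choose smooth
nonincreasing functions $\phi_n$, equal to $1$ on $[0,1]$ and to $0$ on
$[1+1/n,\infty)$. The elementary functions
$\prod_{k\leq n}\phi_n(\<u_k,x\>^2)$, $n\geq d$, converge boundedly to
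${\bf 1}_A$, with supports in a fixed compact set.

It follows that $\int_ALg\,\d x\geq0$ for elementary $g$. Integrating
over level sets, we get $\D(f,g)\geq0$ for $f\in\C_d$ and elementary
$g$. Now fix $f\in\C_d$ and approximate in the second argument. This
gives $\int_BLf\,\d x\geq0$ for compact symmetric convex $B$. Since
$Lf$ has compact support and boundaries of convex sets are null, the
same holds for every symmetric convex $B$. Finally, $\int Lf\,\d x=0$,
so we may add a constant to the function $g$ of the theorem to make it
positive on the support of $f$. Integration over its level sets
completes the proof. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm.2}.} Assume (i), and put
$R(s)=\int_s^\infty\rho(\sqrt z)\,\d z$. Then
$R(x^2)=2\tau(x)\rho(x)$ and $-R'(x^2)=\rho(x)$. The function
$-R'(s)/R(s)=1/(2\tau(\sqrt s))$ is nonincreasing. So $R$ is
log-convex, and it is Lipschitz with constant $\rho(0)$. Theorem
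\ref{thm.3.1} gives \eqref{pitt} for $f\in\C_d$. For general $f$, apply
this to $f\chi(\cdot/n)/\chi(0)$ and let $n\ra\infty$. Dominated
convergence applies because $f\leq f(0)$ and
$\int\tau\rho\,\d x=\sigma^2<\infty$. Thus (i) implies (ii), which
contains (iii).

Assume (iii). For $\varphi\in\C_1$, take $f(x,y)=\varphi(x+sy)$ and
$g(x,y)=\varphi(y-sx)$. Then \eqref{pitt} reads
  $$s\iint\varphi'(x+sy)\,\varphi'(y-sx)\,[\tau(y)-\tau(x)]\,
  \rho(x)\rho(y)\,\d x\,\d y\geq0.$$
The integral vanishes at $s=0$, so its derivative there is nonnegative.
Let $\xi$ have density $\rho$. Since
$\E[\tau(\xi)\varphi''(\xi)]=\E[\xi\varphi'(\xi)]$, this says that
  $$\E\varphi''(\xi)\ \E[\xi\tau(\xi)\varphi'(\xi)]\geq
  \big(\E[\xi\varphi'(\xi)]\big)^2.$$
Choose $\varphi={\bf 1}_{[-t,t]}*\chi_\varepsilon$ and compute as in
\eqref{2.8}. For $t$ in a compact subset of $(0,\infty)$ and small
$\varepsilon$, we obtain
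  $$-(\rho*\chi_\varepsilon)'(t)\geq
  \frac{\big((x\rho)*\chi_\varepsilon\big)(t)^2}
  {\big((x\tau\rho)*\chi_\varepsilon\big)(t)}.$$
Letting $\varepsilon\ra0$ gives $-\d\rho\geq(t\rho/\tau)\,\d t$ as
measures on $(0,\infty)$. The function $\tau\rho$ is of class $C^1$,
with derivative $-t\rho$. Consequently
  $$\d\Big(\frac1\tau\Big)=\d\Big(\frac\rho{\tau\rho}\Big)
  =\frac1{\tau\rho}\Big(\d\rho+\frac{t\rho}\tau\,\d t\Big)\leq0,$$
which is (i). \fin

\begin{remark}\label{rem.3}
{\rm Outside the Gaussian case, \eqref{pitt} does not imply
\eqref{correl}. Let $\tau_n$ be even and continuous, equal to $1$ on
$[0,1]$, equal to $n$ on $[1+1/n,\infty)$, and affine in between. It is
the Stein kernel of the density $\rho_n$ proportional to
  $$\frac1{\tau_n(x)}\exp\Big(-\int_0^{|x|}\frac{y\,\d y}{\tau_n(y)}\Big).$$
The integral of this function over $\{|x|>1\}$ is $O(n^{-1/2})$. So
$\rho_n$ converges in $L^1$ to the Gaussian density conditioned on
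$[-1,1]$. The square $[-1,1]^2$ meets $\{|x+y|>1\}$ and $\{|x-y|>1\}$
in disjoint sets of positive area. Hence, for large $n$, the slabs
$\{|x+y|\leq1\}$ and $\{|x-y|\leq1\}$ violate \eqref{correl} under
$\rho_n^{\otimes2}$.}
\end{remark}

\section{Proof of Theorem \ref{thm.3}}

We realize each coordinate as the projection of a rotationally
invariant vector in the plane, and rotate in all the planes at once.
For a single elliptically contoured vector, an interpolation of this
kind appears in \cite{DG}.

\begin{lemma}\label{lem.4}
Let $\rho$ be a density with finite first moment, and suppose that
$S(s)=\int_\R\rho(\sqrt{s+y^2})\,\d y$ is log-convex on $(0,\infty)$.
Put $p=-S'/\pi$, where $S'$ is the right derivative.
\begin{itemize}
\item[\rm(i)] The function $p$ is nonnegative and nonincreasing, and
$p(x^2+y^2)$ is a probability density on $\R^2$ with both marginals
equal to $\rho$. In particular, $\rho$ is nonincreasing on $\R_+$.
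\item[\rm(ii)] Let $(X,Y)$ have this joint density. Let $F$ be bounded,
even and nonincreasing on $\R_+$. Let $G$ be Lipschitz, even and
nondecreasing on $\R_+$. Then $\E[F(X)G(Y)]\leq\E F(X)\,\E G(Y)$.
\end{itemize}
\end{lemma}

\noindent{\bf Proof.} (i) For $h\geq0$, put
$\mathcal Ih(s)=\int_\R h(s+y^2)\,\d y$. Polar coordinates give
$\mathcal I^2h(s)=\pi\int_s^\infty h$. With $r(s)=\rho(\sqrt s)$ we
have $S=\mathcal Ir$. Hence $\mathcal IS=\mathcal I^2r$ is bounded, by
the moment assumption. The convex function $S$ must therefore decrease
to zero. So $p$ is nonnegative and nonincreasing, and
$S=\mathcal I^2p$. It follows that
$\mathcal I^2(\mathcal Ip)=\mathcal I^2r$, whence $\mathcal Ip=r$
almost everywhere. This identifies the marginals.

(ii) We have $\mathbb P(X^2+Y^2>s)=S(s)$. Thus $-\log S$ is a concave
increasing bijection of $(0,\infty)$. Its inverse $H$ is convex with
$H(0+)=0$, so $H(s)/s$ is nondecreasing. Let $\zeta$ have density
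$\pi^{-1}e^{-|z|^2}$ on $\R^2$. Then $(X,Y)$ has the same law as
$\zeta\sqrt{H(|\zeta|^2)/|\zeta|^2}$. In this representation, $|X|$ and
$|Y|$ are nondecreasing functions of the independent variables
$|\zeta_1|$ and $|\zeta_2|$. The one-dimensional FKG inequality,
applied to each of these variables in turn, gives the assertion. \fin

\medskip

\noindent{\bf Proof of Theorem \ref{thm.3}.} If $\rho_j(\sqrt s)$ is
log-convex, then so is $S_j$, by H\"older's inequality.

A convex function is an increasing limit of maxima of finitely many
affine functions. Each such maximum is a uniform limit of smooth
Lipschitz convex functions. We may thus assume that $u$ is smooth and
Lipschitz. By the symmetry of $A$ and $\mu$, we may also assume that
$u$ is even. As in Section 2, it is then enough to prove that
$\mu(fu)\leq\mu(f)\mu(u)$ for $f\in\C_d$.

Let $(X_j,Y_j)$, $1\leq j\leq d$, be independent pairs with the joint
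densities $p_j(x^2+y^2)$ of Lemma \ref{lem.4}. Define
  $$J(t)=\E\big[f(X)\,u(X\cos t+Y\sin t)\big],\qquad0\leq t\leq\pi/2.$$
Since $\nabla u$ is bounded and the first moments are finite,
  $$J'(t)=\sum_j\E\big[f(X)\,\partial_ju(X\cos t+Y\sin t)\,
  (Y_j\cos t-X_j\sin t)\big].$$
Let $0<t<\pi/2$ and
$D_j=\cos t\,\partial_{y_j}-\sin t\,\partial_{x_j}$. This operator
annihilates functions of $x\cos t+y\sin t$, and almost everywhere
  $$(y_j\cos t-x_j\sin t)\,p_j(x_j^2+y_j^2)
  =-\frac1{2\pi}D_j\big[S_j(x_j^2+y_j^2)\big].$$
Along each line in the direction of $D_j$, the function $f(x)$ has
compact support. Integration by parts on these lines gives
  $$J'(t)=-\frac{\sin t}{2\pi}\sum_j\iint\partial_jf(x)\,
  \partial_ju(x\cos t+y\sin t)\,S_j(x_j^2+y_j^2)
  \prod_{i\neq j}p_i(x_i^2+y_i^2)\,\d x\,\d y.$$
These integrals converge absolutely, because $\mathcal IS_j$ is
bounded.

Fix $y$ with nonzero coordinates. The functions
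$R_j=\pi^{-1}S_j(\cdot+y_j^2)$ satisfy the assumptions of Theorem
\ref{thm.3.1}; denote the corresponding form by $\D_y$. The function
  $$g_y(x)=-\tfrac12\big[u(x\cos t+y\sin t)+u(x\cos t-y\sin t)\big]$$
is even and concave. Symmetrizing the last integral under
$y\mapsto-y$, we find that
  $$J'(t)=\frac{\tan t}2\int_{\R^d}\D_y(f,g_y)\,\d y\geq0.$$
Therefore
  \begin{equation}\label{4.1}
  \mu(fu)=J(0)\leq J(\pi/2)=\E[f(X)u(Y)].
  \end{equation}

It remains to decouple $X$ and $Y$. Let $Y'$ be a copy of $Y$,
independent of $(X,Y)$, and put
$Y^{(j)}=(Y_1',\dots,Y_j',Y_{j+1},\dots,Y_d)$. We claim that
  \begin{equation}\label{4.2}
  \E\big[f(X)u(Y^{(j-1)})\big]\leq\E\big[f(X)u(Y^{(j)})\big],
  \qquad1\leq j\leq d.
  \end{equation}
The vectors $Y^{(j-1)}$ and $Y^{(j)}$ share their coordinates of index
$i\neq j$. Condition on the absolute values of these coordinates. Their
signs are then independent, uniform, and independent of $X$. The
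variables $X_i$, $i\neq j$, are independent, with densities
proportional to $\rho_i(x)$ or to $p_i(x^2+Y_i^2)$. These densities are
even and nonincreasing on $\R_+$. The triple $(X_j,Y_j,Y_j')$ is
independent of all these variables.

The two conditional expectations are consequently
$\E[F(X_j)G(Y_j)]$ and $\E F(X_j)\,\E G(Y_j')$. Here $F$ is the average
of $f$ over the $X_i$, $i\neq j$, and $G$ is the average of $u$ over
the signs. By Lemma \ref{lem.2}(ii), $F$ is even and nonincreasing on
$\R_+$. The function $G$ is Lipschitz, even and convex, hence
nondecreasing on $\R_+$. Lemma \ref{lem.4}(ii) now gives \eqref{4.2}.
Combining \eqref{4.1} and \eqref{4.2}, we arrive at
$\mu(fu)\leq\E[f(X)u(Y')]=\mu(f)\mu(u)$. \fin

\section{A version of \eqref{correl.1} for Gaussian functions}

For $\mu=\gamma_d$ and $g(x)=e^{-\<\Sigma x,x\>/2}$, the inequality
\eqref{correl.1} is \cite[Proposition 2]{SSZ}; see also
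\cite[Section 4]{LL}. The following theorem contains this result. On
its right-hand side, the mean of $g$ is taken under the centered
Gaussian law with covariance $K$.

\begin{theorem}\label{thm.5}
Let $\mu$ be the product of densities $\rho_1,\dots,\rho_d$ with
$\kappa(\rho_j)<\infty$, and let $K=\diag(\kappa(\rho_j))$. For every
even log-concave $f:\R^d\ra\R_+$ and every positive semidefinite matrix
$\Sigma$,
  \begin{equation}\label{5.1}
  \int_{\R^d}f(x)\,e^{-\<\Sigma x,x\>/2}\,\d\mu(x)\geq
  \mu(f)\det(I+K\Sigma)^{-1/2}.
  \end{equation}
If all the $\rho_j$ equal $\rho$, then $\kappa(\rho)$ cannot be
replaced by a smaller constant independent of $d$.
\end{theorem}

\noindent{\bf Proof.} We may assume that $\mu(f)>0$. Let $\mu_\Sigma$
be the probability measure proportional to
$fe^{-\<\Sigma x,x\>/2}\,\d\mu$. Apply Theorem \ref{thm.2.2} to the
measure $\mu\times\gamma_d$ on $\R^{2d}$ and the function
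$f(x)\chi_\varepsilon(y-\Sigma^{1/2}x)$. As $\varepsilon\ra0$,
dominated convergence gives
  $$\int\<\theta+\Sigma^{1/2}\eta,x\>^2\,\d\mu_\Sigma(x)\leq
  \<K\theta,\theta\>+|\eta|^2,\qquad\theta,\eta\in\R^d.$$
Given $w\in\R^d$, put $z=(K^{-1}+\Sigma)^{-1}w$, $\theta=K^{-1}z$ and
$\eta=\Sigma^{1/2}z$. Then $\theta+\Sigma^{1/2}\eta=w$, and the
right-hand side equals $\<z,w\>$. So the covariance matrix of
$\mu_\Sigma$ is at most $(K^{-1}+\Sigma)^{-1}$. Replacing $\Sigma$ by
$t\Sigma$, we get
  \begin{align*}
  \frac\d{\d t}\log\int fe^{-t\<\Sigma x,x\>/2}\,\d\mu
  &\geq-\frac12\tr\big(\Sigma(K^{-1}+t\Sigma)^{-1}\big)\\
  &=-\frac12\,\frac\d{\d t}\log\det(I+tK\Sigma).
  \end{align*}
Integration over $[0,1]$ proves \eqref{5.1}.

Suppose that all the $\rho_j$ equal $\rho$ and that \eqref{5.1} holds
in every dimension with $K=CI$. Take $f={\bf 1}_A$ and
$\Sigma=t\theta\theta^T$, and differentiate at $t=0$. Theorem
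\ref{thm.1} then shows that $C\geq\kappa(\rho)$. \fin

\medskip

The same limiting argument lets us condition on a subspace.

\begin{corollary}\label{cor.5}
Let $\rho$ be a density with $\kappa(\rho)<\infty$, and let
$v_1,\dots,v_d$ span $\R^n$. Then the probability measure on $\R^n$
proportional to $\prod_j\rho(\<v_j,y\>)\,\d y$ has covariance matrix at
most
  $$\kappa(\rho)\Big(\sum_{j=1}^dv_jv_j^T\Big)^{-1}.$$
\end{corollary}

\noindent{\bf Proof.} The measure is finite, because $\rho$ is bounded
and some $n$ of the $v_j$ form a basis. Let $\Gamma:\R^n\ra\R^d$ be the
map $y\mapsto(\<v_j,y\>)_j$, and let $E$ be its range. Apply Theorem
\ref{thm.2.2} to
  $$f(x)=t^{(d-n)/2}e^{-t\dist(x,E)^2}\chi(x/r).$$
Let first $t\ra\infty$, and then $r\ra\infty$ by monotone convergence.
This shows that $\<\theta,\Gamma y\>$ has variance at most
$\kappa(\rho)|\theta|^2$. For $w\in\R^n$, take
$\theta=\Gamma(\Gamma^T\Gamma)^{-1}w$. Then
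$\<\theta,\Gamma y\>=\<w,y\>$ and
$|\theta|^2=\<(\Gamma^T\Gamma)^{-1}w,w\>$, as required. \fin

\medskip

For example, consider a random surface on a finite connected graph,
pinned at one vertex, with weight $\rho(h_x-h_y)$ on each edge $xy$. By
Corollary \ref{cor.5}, its covariance is at most $\kappa(\rho)$ times
that of the Gaussian free field on the same graph. Fluctuation and
covariance bounds for nonconvex potentials, based on Gaussian mixtures,
can be found in \cite{Sellke,BCS}.

\begin{thebibliography}{99}

\bibitem{Anderson} T. W. Anderson, The integral of a symmetric unimodal
function over a symmetric convex set and some probability inequalities.
Proc. Amer. Math. Soc. 6 (1955), 170--176.

\bibitem{BK} F. Barthe and B. Klartag, Spectral gaps, symmetries and
log-concave perturbations. arXiv:1907.01823.

\bibitem{BL} H. J. Brascamp and E. H. Lieb, On extensions of the
Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including
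inequalities for log concave functions, and with an application to the
diffusion equation. J. Funct. Anal. 22 (1976), 366--389.

\bibitem{BCS} S. Buchholz, C. Cotar and F. Schweiger, Gradient Gibbs
measures with non-convex potentials and the universality class of the
Gaussian Free Field. arXiv:2608.14526.

\bibitem{DG} S. Das Gupta, M. L. Eaton, I. Olkin, M. Perlman, L. J.
Savage and M. Sobel, Inequalities on the probability content of convex
regions for elliptically contoured distributions. Proc. Sixth Berkeley
Symp. Math. Statist. Probab., Vol. II (1972), 241--265.

\bibitem{ENT} A. Eskenazis, P. Nayar and T. Tkocz, Gaussian mixtures:
entropy and geometric inequalities. Ann. Probab. 46 (2018), 2908--2945.
Numbering as in arXiv:1611.04921.

\bibitem{FMP} A. Figalli, F. Maggi and A. Pratelli, A geometric
approach to correlation inequalities in the plane. Ann. Inst. Henri
Poincar\'e Probab. Stat. 50 (2014), 1--14.

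\bibitem{Harge} G. Harg\'e, A convex/log-concave correlation inequality
for Gaussian measure and an application to abstract Wiener spaces.
Probab. Theory Related Fields 130 (2004), 415--440.

\bibitem{Kanter} M. Kanter, Unimodality and dominance for symmetric
random vectors. Trans. Amer. Math. Soc. 229 (1977), 65--85.

\bibitem{LM} R. Lata{\l}a and D. Matlak, Royen's proof of the Gaussian
correlation inequality. arXiv:1512.08776.

\bibitem{LP} T. M. Lewis and G. Pritchard, Correlation measures.
Electron. Comm. Probab. 4 (1999), 77--85.

\bibitem{LL} A. P. C. Lim and D. Luo, A note on Gaussian correlation
inequalities for nonsymmetric sets. arXiv preprint, November 2010.

\bibitem{MNT} E. Milman, S. Nakamura and H. Tsuji, The Gaussian
conjugate Rogers--Shephard inequality. arXiv:2602.07981.

\bibitem{NT} S. Nakamura and H. Tsuji, The Gaussian correlation
inequality for centered convex sets and the case of equality.
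arXiv:2504.04337.

\bibitem{Pitt} L. D. Pitt, A Gaussian correlation inequality for
symmetric convex sets. Ann. Probab. 5 (1977), 470--474.

\bibitem{Prekopa} A. Pr\'ekopa, On logarithmic concave measures and
functions. Acta Sci. Math. (Szeged) 34 (1973), 335--343.

\bibitem{Royen} T. Royen, A simple proof of the Gaussian correlation
conjecture extended to some multivariate gamma distributions. Far East
J. Theor. Stat. 48 (2014), 139--145.

\bibitem{SSZ} G. Schechtman, Th. Schlumprecht and J. Zinn, On the
Gaussian measure of the intersection. Ann. Probab. 26 (1998), 346--357.

\bibitem{Sellke} M. Sellke, Localization of random surfaces with
monotone potentials and an FKG-Gaussian correlation inequality. arXiv
preprint, 2024.

\end{thebibliography}

\end{document}
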